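# Limit Theory for Bayesian Nonparametric Estimates of Ex-post Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling intraday returns through a Dirichlet process mixture gives a posterior distribution for daily ex-post variance. The existing theory, due to Griffin, Liu & Maheu (2021), is a consistency statement for the posterior mean. In the same setting, a zero-mean model without microstructure noise, this paper bounds the distance between the posterior mean and realized variance for every sample of $n$ returns. If the base measure has bounded shape of at least one and scale $o(\log^{-5}n)$, the estimator is consistent for the quadratic variation of any semimartingale on days with no jumps or infinitely many. More is proved for regularly sampled, nondegenerate stochastic volatility models under the usual calibration of the prior. With a finite, positive number of jumps, the estimator has an explicit limit strictly between integrated variance and quadratic variation. Without jumps, it is within $O_P(n^{-1}\log^5n)$ of realized variance, a Bernstein–von Mises theorem holds, and unadjusted posterior intervals have asymptotically exact coverage.

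Key words: Bernstein–von Mises theorem, Dirichlet process mixture, jumps, realized variance

## 1 Introduction

Measures of daily volatility built from high-frequency prices are used throughout empirical finance. The benchmark is realized variance (RV), which converges to quadratic variation and has a mixed normal error (Barndorff-Nielsen & Shephard 2002, Andersen et al. 2003). Griffin, Liu & Maheu (2021), henceforth GLM, propose a Bayesian alternative. A Dirichlet process mixture (DPM) groups returns of similar variance, and inference is based on the posterior of the sum of the intraday variances.

Theorem 1 of GLM states that the posterior mean is consistent when there is no microstructure noise and the scale $s$ of the base measure decays polynomially. It gives no rate or limit distribution and does not address the coverage of posterior intervals. Its proof controls the bias through the prior expectation of the number of clusters, although the bias is an average over the posterior.

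Other Bayesian work obtains distribution theory from simpler models. Martin et al. (2018) and Wang et al. (2021) prove Bernstein–von Mises theorems for a constant-volatility working likelihood. The second paper allows infinitely many jumps, together with either noise or stochastic volatility. Both adjust the posterior by an estimated shift and a rescaling of the log-likelihood. For DPMs, Datta (1991) and Ignatiadis & Kankanala (2026) study independent observations with fixed, bounded latent parameters. Ascolani (2026) finds the order of the posterior number of clusters for data drawn from a finite location mixture. These DPM results do not cover semimartingale returns, which are dependent and may differ by orders of magnitude.

Our starting point is an inequality that holds for every data set. It bounds the posterior number of clusters, and with it the distance between the posterior mean and RV. It is in the spirit of the deterministic bound of Polyanskiy & Wu (2020) on the number of atoms of the nonparametric maximum likelihood estimator. We use it to improve GLM's theorem in three ways.

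First, consistency needs only $s\log^5n\to0$. This holds for every semimartingale, on days with no jumps and on days with infinitely many.

Second, consistency can fail on the remaining days, and we find the limit in a stochastic volatility model with regular sampling. Under GLM's calibration, a single jump enters the estimate with one third of its squared size. Setting the shape of the base measure to one restores consistency for quadratic variation.

Third, in the same model without jumps, we obtain a rate, a central limit theorem and a Bernstein–von Mises theorem. The posterior has the correct spread without any adjustment or estimate of quarticity, even with leverage. For $s=n^{-a}$ with $a>0$, the central limit theorem holds if and only if $a>1/2$.

Section 2 describes the estimator and gives the finite sample bound. Section 3 treats consistency and Section 4 treats limit distributions. Section 5 concludes, and the proofs are collected in an appendix.

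## 2 The Pooled Estimator of Ex-post Variance

### 2.1 Prices and Returns

We consider one day, $[0,1]$. The log-price $p$ is a semimartingale observed at stopping times $0=\tau_0<\dots<\tau_n=1$, with $\max_i(\tau_i-\tau_{i-1})\to0$ in probability. Put

$$r_i=p(\tau_i)-p(\tau_{i-1}),\qquad RV=\sum_{i=1}^nr_i^2,\qquad \delta=\max_ir_i^2 .$$

Let $N\in\{0,1,\dots,\infty\}$ be the number of jumps during the day. Quadratic variation is $QV=IV+JV$, where $JV$ is the sum of squared jumps and $IV$ is the continuous part. Some results need more structure.

**Assumption SV.** *The times are $\tau_i=i/n$ and*

$$dp(u)=b(u)\,du+\sigma(u)\,dW(u)+dJ(u). \tag{1}$$

*Here $W$ is a Brownian motion, $b$ is predictable and locally bounded, $\sigma$ is adapted and càdlàg with $\inf_{u\le1}\sigma(u)>0$ almost surely, and $J$ is an adapted step process with finitely many jumps.*

The dependence among $b$, $\sigma$, $W$ and $J$ is unrestricted. Under this assumption $IV=\int_0^1\sigma^2(u)\,du$, and we write $IQ=\int_0^1\sigma^4(u)\,du$.

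### 2.2 Prior and Posterior

As in GLM's theorem, the mean parameter is zero. The working model is

$$r_i\mid\sigma_i^2\sim \mathrm N(0,\sigma_i^2),\qquad \sigma_i^2\mid G\overset{iid}{\sim}G,\qquad G\mid\alpha\sim\mathrm{DP}(\alpha,G_0),\qquad G_0=\mathrm{IG}(\nu,s). \tag{2}$$

The concentration $\alpha$ is either fixed or has a $\mathrm{Gamma}(a_0,b_0)$ prior. Throughout, $s>0$ and $1\le\nu\le\bar\nu$ for a constant $\bar\nu$. We write $\Pi$ and $E_\Pi$ for posterior probability and expectation. The ex-post variance and its estimator are

$$V=\sum_{i=1}^n\sigma_i^2,\qquad \hat V=E_\Pi V .$$

Both $\nu$ and $s$ may depend on $n$ and on the data. GLM use

$$\nu=2+\widehat{\mathrm{var}}(r_i)^2/\widehat{\mathrm{var}}(r_i^2),\qquad s=(\nu-1)\,\widehat{\mathrm{var}}(r_i). \tag{3}$$

Under Assumption SV, $ns$ then has a positive finite limit. The shape $\nu$ has a limit in $[2,5/2]$, equal to 2 if a jump occurs.<sup>1</sup>

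Ties among the $\sigma_i^2$ define a partition $\rho$ of $\{1,\dots,n\}$ into $K$ clusters. A cluster $B$ has size $m_B$, sum of squared returns $S_B$ and variance parameter $\psi_B$. Write $(\alpha)_n=\Gamma(\alpha+n)/\Gamma(\alpha)$ and let $\pi$ be the prior of $\alpha$. Conjugacy gives

$$\Pi(\rho,d\alpha)\propto\frac{\pi(d\alpha)}{(\alpha)_n}\prod_{B\in\rho}\alpha\,w(B),\qquad w(B)=\frac{\Gamma(m_B)\,\Gamma(\nu+m_B/2)\,(2s)^\nu}{\Gamma(\nu)\,(2s+S_B)^{\nu+m_B/2}} . \tag{4}$$

Given $(\rho,\alpha)$, there are independent $X_B\sim\chi^2_{m_B+2\nu}$ such that

$$\psi_B=\frac{2s+S_B}{X_B},\qquad \bar\psi_B\equiv E_\Pi[\psi_B\mid\rho]=\frac{2s+S_B}{m_B+2\nu-2}. \tag{5}$$

Since $m_B\bar\psi_B-S_B=2s-2(\nu-1)\bar\psi_B$, GLM's bias decomposition can be written as

$$\hat V-RV=2s\,E_\Pi K-2(\nu-1)\,E_\Pi\sum_{B\in\rho}\bar\psi_B . \tag{6}$$

### 2.3 A Finite Sample Bound

Define $L=\log(en+RV/s)$ and $\omega(t)=t\log^2(e+RV/t)$, with $\omega(0)=0$.

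**Theorem 1.** *There is a constant $C$, depending only on $\bar\nu$ and the prior of $\alpha$, such that for all $n$, all $s>0$ and all $(r_1,\dots,r_n)\in\mathbb R^n$, we have $E_\Pi K\le CL^5$ and*

$$-C\{sL^5+(\nu-1)\,\omega(\delta)\}\le\hat V-RV\le CsL^5 . \tag{7}$$

*If $s\ge(\nu-1)\delta$, then also*

$$\hat V-RV\ge\frac{2n}{n+2\nu-2}\{s-(\nu-1)\delta\}. \tag{8}$$

The proof is in Section 6.3. The term $\omega(\delta)$ does not involve $n$, so it vanishes however slowly the largest return shrinks.

## 3 Consistency

### 3.1 General Semimartingales

**Theorem 2.** *Let $p$ be any semimartingale, observed as in Section 2.1.*

*(a) If $s\log^5n\xrightarrow{p}0$, then $\hat V\xrightarrow{p}QV$ on the event $\{N=0\}\cup\{N=\infty\}$. If in addition $\nu=1$, the convergence holds on the whole sample space.*

*(b) If $p$ is continuous and $\hat V\xrightarrow{p}QV$, then $s\xrightarrow{p}0$.*

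The proof is in Section 6.4. For continuous prices, part (a) contains GLM's theorem and replaces polynomial decay of $s$ by logarithmic decay.

### 3.2 Finitely Many Jumps

By (4), each cluster of jump returns carries a factor of order $s^\nu$. The posterior therefore puts all the jumps into one cluster. When $N$ is finite this cluster stays small, and the prior never stops shrinking its variance.

**Theorem 3.** *Let Assumption SV hold. Suppose that $\nu\xrightarrow{p}\nu_\infty$, which may be random, and that $\log s/\log n\xrightarrow{p}-a$ with $0<a\le1$. On the event $\{N\ge1\}$,*

$$\hat V\xrightarrow{p}IV+\frac{N}{N+2\nu_\infty-2}\,JV . \tag{9}$$

*On the same event, the posterior of $V$ converges weakly, in probability, to the law of $IV+N\cdot JV/X$, where $X\sim\chi^2_{N+2\nu_\infty}$ and the other quantities are held fixed.*

The proof is in Section 6.5. If $\nu_\infty>1$, the limit lies strictly between $IV$ and $QV$. GLM's conclusion therefore does not extend to all prices with jumps, whichever of the two is the target. Under (3), the weight on $JV$ is $N/(N+2)$. This is in line with their Table 2, where $\hat V$ beats RV in the jump design at 5 minutes and loses at every higher frequency.

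## 4 Asymptotic Distribution and Coverage

Let $\mathcal I_\gamma$ be the interval between the $\gamma/2$ and $1-\gamma/2$ posterior quantiles of $V$, where $0<\gamma<1$. This is the density interval reported by GLM.

**Theorem 4.** *Let Assumption SV hold with $J=0$, and suppose that $P(s\ge n^{-A})\to1$ for some constant $A$.*

*(a) $\hat V-RV=O_P(s\log^5n+n^{-1}\log^3n)$.*

*(b) If $\sqrt n\,s\log^5n\xrightarrow{p}0$, then*

$$\frac{\sqrt n\,(\hat V-IV)}{\sqrt{2IQ}}\xrightarrow{d}\mathrm N(0,1), \tag{10}$$

$$\sup_x\Big|\Pi\big(\sqrt n\,(V-RV)\le x\big)-\Phi\big(x/\sqrt{2IQ}\big)\Big|\xrightarrow{p}0, \tag{11}$$

*and $P(IV\in\mathcal I_\gamma)\to1-\gamma$.*

*(c) If $s=n^{-a}$ with $0<a\le1/2$, then (10) fails. If $0<a<1/2$, then $P(IV\in\mathcal I_\gamma)\to0$.*

The proof is in Section 6.6. The calibration (3) satisfies the condition in (b) and gives $\hat V-RV=O_P(n^{-1}\log^5n)$. Any gain from pooling is thus of higher order in this setting. Part (c) shows that some priors allowed by GLM's theorem give intervals with zero limiting coverage.

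Model (2) ignores the time order of returns. It can still produce the correct variance in (11) because $IQ$ depends only on the distribution of spot variance over the day, which the DPM learns.

## 5 Conclusion

One finite sample inequality links the pooled estimator to realized variance for all data. Under Assumption SV and the usual calibration, posterior intervals are asymptotically valid for continuous prices, while a finite number of jumps is underweighted by a known factor. The choice $\nu=1$ and $s=1/n$ keeps the first property and is consistent for the quadratic variation of every semimartingale. We do not claim that the powers of $\log n$ are optimal. An unknown mean and GLM's moving average models for noise are not covered.

## Notes

<sup>1</sup> We have $n\,\widehat{\mathrm{var}}(r_i)\to QV$. Without jumps, $n^2\,\widehat{\mathrm{var}}(r_i^2)\to3IQ-IV^2\ge2IV^2$. With jumps, $n\,\widehat{\mathrm{var}}(r_i^2)$ tends to the sum of their fourth powers. The same argument applies if adjacent days satisfying the assumption are used in (3). For Theorems 2–4 it suffices that $1\le\nu\le\bar\nu$ with probability tending to one.

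## References

- Andersen, T. G., Bollerslev, T., Diebold, F. X. & Labys, P. (2003), 'Modeling and forecasting realized volatility', *Econometrica* **71**, 579–625.
- Armstrong, S. N. & Zeitouni, O. (2014), Local asymptotics for controlled martingales. arXiv:1402.2402.
- Ascolani, F. (2026), Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.
- Barndorff-Nielsen, O. E. & Shephard, N. (2002), 'Estimating quadratic variation using realized variance', *Journal of Applied Econometrics* **17**, 457–477.
- Datta, S. (1991), 'On the consistency of posterior mixtures and its applications', *Annals of Statistics* **19**, 338–353.
- Gautschi, W. (2004), *Orthogonal Polynomials: Computation and Approximation*, Oxford University Press.
- Ghosal, S. & van der Vaart, A. W. (2001), 'Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities', *Annals of Statistics* **29**, 1233–1263.
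- Griffin, J., Liu, J. & Maheu, J. M. (2021), 'Bayesian nonparametric estimation of ex post variance', *Journal of Financial Econometrics* **19**, 823–859.
- Ignatiadis, N. & Kankanala, S. (2026), Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.
- Jacod, J. & Protter, P. (2012), *Discretization of Processes*, Springer.
- Kiefer, J. & Wolfowitz, J. (1956), 'Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters', *Annals of Mathematical Statistics* **27**, 887–906.
- Lo, A. Y. (1984), 'On a class of Bayesian nonparametric estimates: I. Density estimates', *Annals of Statistics* **12**, 351–357.
- Martin, R., Ouyang, C. & Domagni, F. (2018), '"Purposely misspecified" posterior inference on the volatility of a jump diffusion process', *Statistics & Probability Letters* **134**, 106–113.
- Miller, J. W. & Harrison, M. T. (2014), 'Inconsistency of Pitman–Yor process mixtures for the number of components', *Journal of Machine Learning Research* **15**, 3333–3370.
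- Polyanskiy, Y. & Wu, Y. (2020), Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
- Wang, Q., Figueroa-López, J. E. & Kuffner, T. A. (2021), 'Bayesian inference on volatility in the presence of infinite jump activity and microstructure noise', *Electronic Journal of Statistics* **15**, 506–553.

## 6 Appendix

Let $\phi(\cdot\,;\psi)$ be the $\mathrm N(0,\psi)$ density and $f_G=\int\phi(\cdot\,;\psi)\,G(d\psi)$. Positive constants $c$ and $C$ may change from line to line. In Sections 6.2 and 6.3 they depend only on $\bar\nu$ and the prior of $\alpha$.

In Sections 6.4–6.6 we use the subsequence criterion for convergence in probability. We pass to a subsequence along which the relevant limits for the data and hyperparameters hold almost surely, and then fix a path. Constants may there depend on the path, but not on $n$.

### 6.1 Properties of High-frequency Returns

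We use three results of Jacod & Protter (2012, Theorems 3.3.1, 3.4.1 and 5.4.2). The first is that $RV\xrightarrow{p}QV$ in the setting of Section 2.1. For the other two, let Assumption SV hold with $J=0$. Put $z_i=\sqrt n\,r_i$, and let $H$ be the image of Lebesgue measure on $[0,1]$ under $u\mapsto\sigma^2(u)$. It has compact support in $(0,\infty)$. For continuous $h$ of polynomial growth,

$$\frac1n\sum_ih(z_i)\xrightarrow{p}\int h(z)f_H(z)\,dz, \tag{12}$$

and

$$\sqrt n\,(RV-IV)/\sqrt{2IQ}\xrightarrow{d}\mathrm N(0,1). \tag{13}$$

**Lemma 1.** *Under Assumption SV with $J=0$, $\delta=O_P(n^{-1}\log n)$, and (12) also holds for $h(z)=\log|z|$.*

*Proof.* Truncating $b$ and $\sigma$ changes the price only on an event of arbitrarily small probability. We may therefore assume that $b$ is bounded and $0<c_1\le\sigma^2\le c_2$. After an equivalent change of measure we may assume $b=0$. The exponential martingale inequality gives $P(|z_i|>x)\le2e^{-x^2/(2c_2)}$, which proves the first claim.

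For the second we use a supersolution, as in the small-ball estimates of Armstrong & Zeitouni (2014). Let $\theta=c_1/(2c_2)$ and

$$U(u,x)=(1+\epsilon^2-u)^{-\theta}\exp\{-x^2/[2c_2(1+\epsilon^2-u)]\}.$$

Differentiation shows that $\partial_uU+\frac v2\partial_x^2U\le0$ for all $v\in[c_1,c_2]$. Itô's formula on the rescaled $i$th interval gives $EU(1,z_i)\le U(0,0)\le1$. Hence $P(|z_i|\le\epsilon)\le C\epsilon^{2\theta}$ for all $\epsilon>0$, and so $E\log^+(\epsilon/|z_i|)\le C\epsilon^{2\theta}$. Apply (12) to $\log(|z|\vee\epsilon)$ and let $\epsilon\to0$. ∎

### 6.2 Bounds on Marginal Likelihoods

For $M\ge1$ observations $r_i$ and a finite measure $Q$ on $(0,\infty)$ with mass $|Q|$, define

$$Z(Q)=\sum_\rho\prod_{B\in\rho}\Gamma(m_B)\int\prod_{i\in B}\phi(r_i;\psi)\,Q(d\psi),$$

where the sum is over partitions of these observations. By Lo (1984),

$$Z(Q)=(|Q|)_M\;E\prod_if_G(r_i),\qquad G\sim\mathrm{DP}(|Q|,Q/|Q|). \tag{14}$$

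**Lemma 2.** *Let $(q_1,\dots,q_k)$ be a probability vector, and let $U_1,\dots,U_k$ be sets with $Q(U_l)\ge\lambda$, where $0<\lambda\le1$. Then*

$$Z(Q)\ge M!\Big(\frac{\lambda}{kM}\Big)^k\prod_i\sum_{l=1}^kq_l\inf_{\psi\in U_l}\phi(r_i;\psi).$$

*Proof.* Expand the product over assignments of observations to labels $l$. Consider an assignment with blocks $B_l$ of sizes $m_l$. Multinomial probabilities are at most one, so

$$\prod_lq_l^{m_l}\le\frac{\prod_lm_l!}{M!}\le\frac{M^k}{M!}\prod_{l:m_l>0}\Gamma(m_l).$$

Also $\prod_{i\in B_l}\inf_{U_l}\phi(r_i;\cdot)\le\lambda^{-1}\int\prod_{i\in B_l}\phi(r_i;\psi)\,Q(d\psi)$. Each partition comes from at most $k^k$ assignments. ∎

Now divide the variance axis into cells $I_j=(t_{j-1},t_j]$, where $t_j=s(3/2)^j$ and $j\in\mathbb Z$. Put

$$g_j=G_0(I_j),\qquad A_j=\{i:\sigma_i^2\in I_j\},\qquad M_j=|A_j|.$$

Let $Z_j(\beta)$ be $Z(\beta G_0|_{I_j})$, computed from the returns in $A_j$, where $G_0|_{I_j}$ is the unnormalized restriction. The next lemma uses a one-sided form of the moment matching of Ghosal & van der Vaart (2001).

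**Lemma 3.** *There is a constant $C_0$ such that, for nonempty $A_j$ and $D_j=C_0\log^2(e+M_j+RV/t_j)$,*

$$Z_j(\beta)\le Z_j(1)\,\beta^{D_j}\binom{M_j+\beta g_j}{M_j}\qquad\text{for all }\beta\ge1 .$$

*Proof.* Write $M=M_j$ and parametrize the closed cell by $x=t_j/\psi\in[1,3/2]$. Then $\phi(r;\psi)=(2\pi t_j)^{-1/2}\sqrt x\,e^{-xy}$, where $y=r^2/(2t_j)$.

*Step 1: reduction to few atoms.* Let $G$ be a probability measure on the cell. Put $\mu(dx)=\sqrt x\,G(dx)$ and $d=\lceil\log(eM)\rceil$. If $\mu$ has at most $d+1$ support points, set $\mu'=\mu$. Otherwise the Gauss–Radau rule (Gautschi 2004, Section 1.4) gives a positive measure $\mu'$ with atoms $1,x_1,\dots,x_d$ in $[1,3/2]$ such that, for smooth $h$ and some $\xi\in[1,3/2]$,

$$\int h\,d\mu-\int h\,d\mu'=\frac{h^{(2d+1)}(\xi)}{(2d+1)!}\int(x-1)\prod_{l=1}^d(x-x_l)^2\,\mu(dx).$$

For $h(x)=e^{-xy}$ the right side is nonpositive. For $h(x)=x^{-1/2}$ its absolute value is at most $2^{-2d-1}\sqrt{3/2}\le1/M$. Normalizing $x^{-1/2}\mu'(dx)$ therefore gives a probability measure $G'$ with $k\le d+1$ atoms and

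$$f_G(r)\le(1+1/M)f_{G'}(r)\qquad\text{for all }r .$$

*Step 2: prior mass near the atoms.* Under $G_0$, $x$ has density $u^\nu x^{\nu-1}e^{-ux}/\Gamma(\nu)$, where $u=s/t_j$. On $[1,3/2]$ this is at least $\exp\{-C(1+u+|\log u|)\}$. Moreover $g_j\le Cu^\nu e^{-u}$, and $g_j$ is bounded away from one when $u$ stays in a compact subset of $(0,\infty)$. Hence $\log(1/g_j)\ge c(1+u+|\log u|)$, and the density is at least $g_j^C$ on the cell.

Let $\epsilon=1/\{4(M+RV/t_j)\}$, and let $U_l$ be the part of the cell within $\epsilon$, in the $x$ scale, of the $l$th atom of $G'$. Then $G_0(U_l)\ge\epsilon g_j^C$. Within $U_l$, $\log\phi(r_i;\cdot)$ differs from its value at the atom by at most $\epsilon(1+y_i)$, and these errors sum over $A_j$ to at most $1/4$.

Let $\ell=\sup_G\prod_{i\in A_j}f_G(r_i)$, with the supremum over probability measures on the cell. Step 1 and Lemma 2 give, for $C_0$ large enough,

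$$M!\,\ell\le e^2\Big(\frac{(d+1)M}{\epsilon g_j^C}\Big)^{d+1}Z_j(1)\le g_j^{-D_j}Z_j(1).$$

*Step 3: interpolation.* By (14),

$$Z_j(\beta)\le(\beta g_j)_M\,\ell\le\frac{(\beta g_j)_M}{M!}\,g_j^{-D_j}Z_j(1).$$

This proves the lemma for $\beta\ge1/g_j$. At $\beta=1/g_j$ it gives $Z_j(\beta)\le\beta^{D_j}Z_j(1)$. Since $Z_j$ is a polynomial with nonnegative coefficients, $\log Z_j(\beta)$ is convex in $\log\beta$. The last inequality therefore holds on all of $[1,1/g_j]$. ∎

### 6.3 Proof of Theorem 1

For empty cells set $Z_j=1$ and $D_j=0$. Let $\mathcal A=(A_j)_j$, $D=\sum_jD_j$ and $\bar\alpha=\max(\alpha,1)$. Let $K_j$ count the clusters with $\psi_B\in I_j$.

*Step 1: clusters in one cell.* Given $(\mathcal A,\alpha)$, the posterior factorizes over cells. With $F(x)=\log Z_j(e^x)$, we have $E_\Pi[K_j\mid\mathcal A,\alpha]=F'(\log\alpha)$. The function $F$ is convex and nondecreasing. Take $x=\log\bar\alpha$, and use Lemma 3 together with $\log\binom{M+v}{M}\le v\log(eM)$. This gives

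$$E_\Pi[K_j\mid\mathcal A,\alpha]\le\frac{F(5x/4+1)-F(0)}{x/4+1}\le5D_j+e\,\bar\alpha^{5/4}g_jL . \tag{15}$$

*Step 2: occupied cells.* Let $T=L+\max_B|\log(\psi_B/s)|$. By (5),

$$e^{|\log(\psi_B/s)|}\le(2+RV/s)(X_B+1/X_B).$$

Hence $E_\Pi e^T\le e^Ln(2+RV/s)(n+2\bar\nu+1)\le e^{CL}$, and so $E_\Pi T^4\le CL^4$. At most $CT$ cells are occupied, and each has $D_j\le CT^2$. Thus $D\le CT^3$.

*Step 3: the concentration parameter.* We show that

$$E_\Pi\bar\alpha^{5/4}\le CL^4 . \tag{16}$$

Only the gamma prior needs an argument. Given $\mathcal A$, the posterior of $\alpha$ is proportional to $\Lambda(\alpha)\pi(d\alpha)$, where $\Lambda(\alpha)=\prod_jZ_j(\alpha)/(\alpha)_n$.

The number $\binom{M+v}{M}$ is the sum of the coefficients of $(1-z)^{-v}$ up to degree $M$, and these coefficients are nonnegative. Since $\sum_jM_j=n$ and $\sum_jg_j=1$, it follows that $\prod_j\binom{M_j+\alpha g_j}{M_j}\le\binom{n+\alpha}{n}$. Lemma 3 then gives, for $\alpha\ge1$,

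$$\frac{\Lambda(\alpha)}{\Lambda(1)}\le\alpha^D\binom{n+\alpha}{n}\frac{n!}{(\alpha)_n}=\alpha^D\,\frac{n+\alpha}{\alpha}\le(n+1)\alpha^D .$$

For $\alpha\in[1,2]$, monotonicity of $Z_j$ gives $\Lambda(\alpha)\ge\Lambda(1)/(n+1)$. On $[1,\infty)$ the conditional density of $\alpha$ is therefore at most $Cn^2\alpha^{D+a_0-1}e^{-b_0\alpha}$. Integrating,

$$\log E_\Pi[e^{b_0\alpha/2}\mid\mathcal A]\le C\{L+D\log(e+D)\}.$$

Consequently $E_\Pi[\bar\alpha^{5/4}\mid\mathcal A]\le C\{L+D\log(e+D)\}^{5/4}\le CT^4$, which proves (16).

Summing (15) over $j$ now gives $E_\Pi K\le CL^5$. By (6), the upper bound in (7) follows.

*Step 4: the shrinkage term.* We show that for every $t>0$,

$$(\nu-1)\,E_\Pi\sum_B\bar\psi_B\mathbb 1(\bar\psi_B\le t)\le C\{sL^5+(\nu-1)\,\omega(t)\}. \tag{17}$$

We may assume $\nu>1$. Markov's inequality, applied to $\psi_B$ and to $X_B$, shows that $\bar\psi_B/12\le\psi_B\le4\bar\psi_B$ with probability at least $1/2$ given $\rho$. The expectation in (17) is therefore at most

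$$24\,E_\Pi\sum_B\psi_B\mathbb 1(\psi_B\le4t)\le24\sum_{j:\,t_j\le6t}t_j\,E_\Pi K_j .$$

Insert (15). Since $G_0$ has mean $s/(\nu-1)$, we have $(\nu-1)\sum_jt_jg_j\le3s/2$. By (16), the second term of (15) contributes at most $CsL^5$ to (17).

For the first term, use $M_j\le3V/(2t_j)$ and the concavity of $\log^2(e+x)$ on $[0,\infty)$. These give $E_\Pi D_j\le C_0\log^2(e+R/t_j)$, where $R=RV+3\hat V/2\le3RV+CsL^5$. The $t_j$ form a geometric sequence, so

$$\sum_{j:\,t_j\le6t}t_j\,E_\Pi D_j\le Ct\log^2(e+R/t)\le C\{\omega(t)+sL^5\}.$$

The last step uses the bounded derivative of $\log^2(e+x)$. This proves (17).

Every cluster has $\bar\psi_B\le2s+\delta$. As $\omega(t)/t$ is nonincreasing, $\omega(2s+\delta)\le2sL^2+\omega(\delta)$. The lower bound in (7) follows from (6) and (17).

Finally, (6) can be rewritten as

$$\hat V-RV=2E_\Pi\sum_B\frac{m_Bs-(\nu-1)S_B}{m_B+2\nu-2}.$$

Using $S_B\le m_B\delta$ and $m_B\le n$ gives (8). ∎

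### 6.4 Proof of Theorem 2

Part (b) follows from (8), because $\delta\to0$ for continuous prices. In part (a), $sL^5\to0$. If $\nu=1$, or if $N=0$ so that $\delta\to0$, the claim follows from (7).

It remains to treat $N=\infty$. We compare partitions that differ by one move, a device also used by Miller & Harrison (2014). Write $B(i)$ for the cluster containing $i$. For large $n$ we have $s\le1$ and $2s+RV\le QV+1$.

Fix $c_0>0$ and an integer $m_0$. We claim that, uniformly over $i\ne k$ with $r_i^2,r_k^2\ge c_0$,

$$\Pi\big(m_{B(i)}\le m_0,\ k\notin B(i)\big)\to0 . \tag{18}$$

Fix an integer $m_1$, and first consider the part of the event on which $m_{B(k)}\le m_1$. By (4), given $\alpha$, such a partition has at most $C\alpha s^\nu$ times the probability of the partition in which $B(i)$ and $B(k)$ are merged. Here $C$ may depend on $m_1$. Merging is at most $2^{m_0+m_1}$-to-one. This part of the event has probability at most $Cs\,E_\Pi\alpha$, which tends to zero by (16).

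For the part with $m_{B(k)}>m_1$, condition on $\alpha$ and on the partition of the indices other than $k$. Index $k$ joins a cluster $B$ of size $m$ with weight

$$\frac{w(B\cup\{k\})}{w(B)}=\frac{m\,\Gamma(\nu+(m+1)/2)}{\Gamma(\nu+m/2)\sqrt{2s+S_B+r_k^2}}\Big(\frac{2s+S_B}{2s+S_B+r_k^2}\Big)^{\nu+m/2}.$$

If $i\in B$ and $m\le m_0$, this is bounded below by a positive constant. Because $\nu\ge1$, it is always at most $Cm^{3/2}\kappa^{m/2}(2s+S_B)$, where

$$\kappa=\frac{QV+1}{QV+1+c_0}<1 .$$

This part of the event thus has probability at most

$$C\,(2s\,E_\Pi K+RV)\sup_{m\ge m_1}m^{3/2}\kappa^{m/2},$$

with $C$ free of $m_1$. Letting $n\to\infty$ and then $m_1\to\infty$ proves (18). This argument did not use $N=\infty$.

Now fix $t>0$ and take $n$ so large that $4s<t$. A cluster with $\bar\psi_B>t$ has $S_B>m_Bt/2$. It therefore satisfies $\bar\psi_B\le2S_B$, has size at most $m_0=\lceil2(QV+1)/t\rceil$, and contains one of the at most $m_0$ indices $i$ with $r_i^2>t/2$.

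The return over an interval containing a given jump converges to that jump. Since $N=\infty$, there is $c_0\in(0,t/2]$ such that, for large $n$, some set of $m_0+1$ indices $k$ has $r_k^2\ge c_0$. A cluster of size at most $m_0$ misses one of them. By (18), $\Pi(\max_B\bar\psi_B>t)\to0$.

Combining (6) and (17),

$$|\hat V-RV|\le C\Big\{sL^5+\omega(t)+RV\,\Pi\big(\max_B\bar\psi_B>t\big)\Big\}.$$

Let $n\to\infty$ and then $t\to0$. ∎

### 6.5 Proof of Theorem 3

Let $\mathcal J$ index the intervals containing a jump, and put $\delta_0=\max_{i\notin\mathcal J}r_i^2$. For large $n$, $|\mathcal J|=N$, $r_i^2\ge c_0>0$ on $\mathcal J$, and $2s+RV\le QV+1$. Also $S_{\mathcal J}\to JV$ and $L=O(\log n)$. Lemma 1, applied to $p-J$, lets us assume $\delta_0\le n^{-1}\log^2n$. We first show that $\Pi(\mathcal J\in\rho)\to1$.

Under the gamma prior, the density of $\alpha$ given $\rho$ is proportional to $\alpha^{a_0+K-2}e^{-b_0\alpha}/\prod_{i=1}^{n-1}(\alpha+i)$. Its ratio to the $\mathrm{Gamma}(a_0,b_0+\log(en))$ density is nondecreasing. Hence $\Pi(\alpha<\log^{-2}n)\to0$. The same is trivially true for fixed $\alpha$.

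Call a cluster mixed if it is $B_1\cup B_0$, with $B_1\subset\mathcal J$ and $B_0\subset\mathcal J^c$ both nonempty. Put $m=|B_0|$ and $v=2s+S_{B_0}\le m(2s+\delta_0)$. By (4),

$$\frac{w(B_1\cup B_0)}{w(B_1)w(B_0)}\le Cm^{3N/2}\Big(\frac v{2s}\Big)^{\nu}\Big(\frac v{v+c_0}\Big)^{m/2}.$$

The last factor is at most $(v/c_0)^{1/2}\kappa^{(m-1)/2}$, with $\kappa$ as in Section 6.4. Uniformly in $m$, the ratio is therefore at most

$$\eta_n=C(1+\delta_0/s)^{\bar\nu}(s+\delta_0)^{1/2}\le n^{-a/2+o(1)} .$$

Map each partition with a mixed cluster to the partition $\rho'$ obtained by splitting its first mixed cluster into $B_1$ and $B_0$. Each $\rho'$ has at most $NK(\rho')$ preimages. Thus

$$\Pi(\text{some cluster is mixed})\le\Pi(\alpha<\log^{-2}n)+N\eta_n\log^2n\;E_\Pi K\to0 .$$

When no cluster is mixed, each cluster meeting $\mathcal J$ has size at most $N$. Applying (18) with $m_0=N$ gives $\Pi(\mathcal J\in\rho)\to1$.

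In (6), $s\,E_\Pi K\to0$. The clusters disjoint from $\mathcal J$ contribute at most $(2s+\delta_0)E_\Pi K\to0$ to $E_\Pi\sum_B\bar\psi_B$. The sum of $\bar\psi_B$ over the other clusters is bounded by $2sN+RV$, and equals $(2s+S_{\mathcal J})/(N+2\nu-2)$ when $\mathcal J\in\rho$. Hence

$$\hat V\to QV-\frac{2(\nu_\infty-1)}{N+2\nu_\infty-2}\,JV,$$

which is (9).

For the posterior law we use an expansion that holds for all data. With $\hat\psi_B=S_B/m_B$, (5) gives

$$m_B\psi_B-S_B=-\hat\psi_B(X_B-m_B-2\nu)+\frac{2sm_B}{X_B}+\hat\psi_B\Big\{\frac{(X_B-m_B)^2}{X_B}-2\nu\Big\}. \tag{19}$$

Since $E(1/X_B)=1/(m_B+2\nu-2)\le1/m_B$, we have $E[(X_B-m_B)^2/X_B]\le2\nu$. Given $\rho$, the second and third terms thus have mean absolute values at most $2s$ and $4\nu\hat\psi_B$. The first terms are independent and centred, with variances $2\hat\psi_B^2(m_B+2\nu)\le C\hat\psi_BS_B$.

The sum of (19) over clusters disjoint from $\mathcal J$ therefore has posterior mean absolute value at most

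$$C\sqrt{\delta_0RV}+C(s+\delta_0)E_\Pi K\to0 .$$

On $\{\mathcal J\in\rho\}$ this gives

$$V=RV-S_{\mathcal J}+N(2s+S_{\mathcal J})/X_{\mathcal J}+o_\Pi(1),$$

where $o_\Pi(1)$ denotes a term tending to zero in posterior probability. The second claim follows. ∎

### 6.6 Proof of Theorem 4

Part (a) follows from (7) and Lemma 1, since $L=O_P(\log n)$ and $RV/\delta\le n$. Together with (13), it gives (10) under the condition in (b).

For (11), fix a path on which the following hold. The empirical distribution of the $z_i$ converges weakly to the law with density $f_H$. The limit (12) holds for $z^6$ and for $\log|z|$. Finally, $\sqrt n\,s\log^5n\to0$, and eventually $s\ge n^{-A}$ and $\delta\le n^{-1}\log^2n$. In Steps 1 and 2, $G$ denotes the mixing distribution of $n\sigma_i^2$, whose base measure is $\mathrm{IG}(\nu,ns)$.

*Step 1: $G\to H$ weakly in posterior probability.* Following Kiefer & Wolfowitz (1956), we work in the compact space of probability measures on $[0,\infty]$, setting $\phi(z;0)=\phi(z;\infty)=0$. The function $|z|f_G(z)$ is at most one and is jointly continuous in $(G,z)$ for $z\neq0$. If $G_n\to G$, Skorokhod's representation and Fatou's lemma give

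$$\limsup_n\frac1n\sum_i\log\{|z_i|f_{G_n}(z_i)\}\le\int f_H(z)\log\{|z|f_G(z)\}\,dz .$$

The terms in $\log|z|$ cancel in the limit. If $G\ne H$, uniqueness of Laplace transforms shows that the subprobability density $f_G$ differs from $f_H$, so $\int f_H\log f_G<\int f_H\log f_H$. By compactness, for every closed set $\mathcal F$ not containing $H$,

$$\limsup_n\,\sup_{G\in\mathcal F}\frac1n\sum_i\log f_G(z_i)<\int f_H\log f_H . \tag{20}$$

Next we bound the marginal likelihood from below. Fix $\epsilon>0$ and cover the support of $H$ by finitely many intervals $O_l=((1+\epsilon)^{l-1},(1+\epsilon)^l]$. For $v\in O_l$ and $v'\in O_{l+1}$ we have $\phi(z;v')\ge\phi(z;v)/(1+\epsilon)$.

Apply Lemma 2 to the $z_i$, with $q_l=H(O_l)$, $U_l=O_{l+1}$ and $Q=\alpha\,\mathrm{IG}(\nu,ns)$. Take $\alpha$ at its fixed value, or in $[1,2]$ under the gamma prior. Then $Q(U_l)\ge c(ns)^\nu e^{-Cns}=e^{-o(n)}$ and $n!/(\alpha)_n=e^{o(n)}$. By (14), the marginal likelihood is at least

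$$e^{-o(n)}(1+\epsilon)^{-n}\prod_if_H(z_i).$$

The function $\log f_H$ is continuous with quadratic growth, so $n^{-1}\sum_i\log f_H(z_i)\to\int f_H\log f_H$. Taking $\epsilon$ small and using (20) gives $\Pi(G\in\mathcal F)\to0$.

*Step 2: the clusters recover quarticity.* Let $H_n$ be the empirical distribution of the $n\sigma_i^2$. Given these values and $\alpha$, $G$ is a Dirichlet process with parameter measure $\alpha\,\mathrm{IG}(\nu,ns)+nH_n$. For $|h|\le1$ this implies

$$E_\Pi\Big|\int h\,dG-\int h\,dH_n\Big|\le n^{-1/2}+2E_\Pi\alpha/n\to0 .$$

Hence $H_n\to H$ weakly in posterior probability.

Let $\hat H_n$ be the empirical distribution of the $n\hat\psi_{B(i)}$. By (19) and the Cauchy–Schwarz inequality,

$$E_\Pi\frac1n\sum_i|n\sigma_i^2-n\hat\psi_{B(i)}|=E_\Pi\sum_B|m_B\psi_B-S_B|\le C\delta\sqrt{nE_\Pi K}+C(s+\delta)E_\Pi K\to0 .$$

So $\hat H_n\to H$ as well. By Jensen's inequality within clusters, the third moment of $\hat H_n$ is at most $n^{-1}\sum_iz_i^6$, which is bounded. Second moments therefore converge:

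$$n\sum_Bm_B\hat\psi_B^2=IQ+o_\Pi(1). \tag{21}$$

*Step 3: normality and coverage.* Since $\sqrt n\,(s+\delta)E_\Pi K\to0$, (19) gives

$$\sqrt n\,(V-RV)=Y+o_\Pi(1),\qquad Y=-\sqrt n\sum_B\hat\psi_B(X_B-m_B-2\nu).$$

Given $\rho$, $Y$ has variance $\Sigma=2n\sum_B\hat\psi_B^2(m_B+2\nu)$. By (21) and $n\delta^2E_\Pi K\to0$, we have $\Sigma=2IQ+o_\Pi(1)$.

For $X\sim\chi^2_d$ and real $u$, $|\log Ee^{\mathrm iu(X-d)}+du^2|\le Cd|u|^3$. It follows that

$$\big|\log E_\Pi[e^{\mathrm iuY}\mid\rho]+u^2\Sigma/2\big|\le C|u|^3\sqrt n\,\delta\,\Sigma=o_\Pi(1).$$

Averaging over $\rho$, the posterior law of $\sqrt n\,(V-RV)$ converges weakly to $\mathrm N(0,2IQ)$. The limit is continuous, so (11) holds.

By (11), the endpoints of $\mathcal I_\gamma$ are

$$RV\pm\Phi^{-1}(1-\gamma/2)\sqrt{2IQ/n}+o_P(n^{-1/2}).$$

The coverage claim follows from (13), which completes (b).

*Step 4: part (c).* If $s=n^{-a}$ with $0<a\le1/2$, then (8) and Lemma 1 give $\sqrt n\,(\hat V-RV)\ge1$ with probability tending to one. Thus

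$$P(\hat V\le IV)\le P\big(\sqrt n\,(RV-IV)\le-1\big)+o(1).$$

The convergence underlying (13) is stable in law (Jacod & Protter 2012, Theorem 5.4.2). The right side therefore tends to $E\,\Phi(-1/\sqrt{2IQ})<1/2$, and (10) fails.

Now let $a<1/2$ and sum (19) over all clusters. The first and third terms together have posterior mean absolute value at most $C\sqrt{\delta RV}+C\delta E_\Pi K=o_P(s)$. The second terms are positive, and by Markov's inequality any one of them is below $2\epsilon s$ with conditional probability at most $(1+2\bar\nu)\epsilon$.

Choose $\epsilon$ with $(1+2\bar\nu)\epsilon<\gamma/2$. With probability tending to one, the lower endpoint of $\mathcal I_\gamma$ is then at least $RV+\epsilon s$. Since $RV-IV=O_P(n^{-1/2})=o_P(s)$, the coverage tends to zero. ∎
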